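# Sharp one-factor bounds for sequential entry and exit decisions in multi-factor environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal switching when payoffs are driven by an uncontrolled Markov process with any number of factors and switching costs do not depend on its state. If the process satisfies a two-point inequality relative to a monotone one-factor process, we prove that the value is at most that of a one-factor problem whose payoff increments have the same laws. With finitely many decision dates, this holds for any finite number of ordered modes with Monge switching costs, and neither condition can be dropped. With two modes, it extends to continuous time. For a class of smooth, non-degenerate ergodic diffusions, the two-point inequality is equivalent to an isoperimetric inequality. It is also equivalent to the statement that the explicit formula of Bronstein and Zervos bounds every ergodic entry and exit problem, pathwise and in expectation. For independent Ornstein–Uhlenbeck factors and square-integrable payoffs, we determine the non-trivial cases of equality. If the payoff is an increasing function of a linear index of such factors, we also prove an explicit lower bound of the same form, guaranteed by a strategy with at most two thresholds.

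## 1 Introduction

A project can be run or left idle, and every change of mode has a fixed cost. Its profit depends on a random environment that the manager observes but does not influence. When the environment is a scalar diffusion, this problem is well understood (see Dixit [D89] and Bayraktar and Egami [BE10]). In particular, Bronstein and Zervos [BZ06] showed that, under a long-term average criterion and with an increasing payoff, it can be solved by quadratures for general ergodic dynamics.

Most projects depend on several prices, and a single price often has several factors. There is a general existence theory for such models (Djehiche, Hamadène and Popier [DHP09]). There are also analyses of particular investment models (Dammann and Ferrari [DF21], Jeon, Kim, Park and Reppen [JKPR26]) and numerical methods (Carmona and Ludkovski [CL08], Andersson, Avelin and Olofsson [AAO25]). Explicit solutions are exceptional. We therefore ask what the solution of a one-factor model says about a project that has many factors, and we give three answers.

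First, a suitable one-factor model always gives the larger value. Replace the profit at each date by the increasing function of a scalar process that has the same law. Theorem 6 shows that this can only raise the value, for every switching problem with ordered modes and Monge costs, *if and only if* the two environments satisfy an inequality involving two dates and two sets. No monotonicity, convexity or smoothness of the original payoffs is needed. For instance, among entry and exit problems whose profit rate is a function of time and of a Brownian motion of any dimension, and has prescribed marginal laws, the most valuable one has a single factor.

Second, the formula of [BZ06] has an exact meaning in every dimension. For the diffusions in Assumption 1, which need not be reversible, Theorem 9 shows that it bounds all ergodic entry and exit values if and only if the invariant measure satisfies the corresponding isoperimetric inequality. For independent Ornstein–Uhlenbeck factors, Theorem 10 shows that, apart from trivial cases, equality requires the problem to be one-dimensional across the band between the two thresholds.

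Third, Theorem 11 gives a guarantee in the other direction. Suppose that the profit is an increasing function of a stationary Gaussian indicator whose autocorrelation tends to zero, but never decays at an exponential rate greater than $\kappa$. Then the thresholds computed from the Ornstein–Uhlenbeck model with rate $\kappa$ earn at least what that model predicts. For sums of independent Ornstein–Uhlenbeck factors, the value is thus enclosed between two evaluations of one explicit formula.

The closest earlier results come from symmetrisation. The level set argument in Lemma 8 is Talenti's [T76]. Parabolic and Gaussian versions appear in Alvino, Lions and Trombetti [ALT90] and Betta, Brock, Mercaldo and Posteraro [BBMP02], and scalar obstacle problems were treated by Bandle and Mossino [BM84] and Díaz and Mossino [DM92]. The Gaussian two-point inequality is Borell's [B85], and Neeman [N14] extended it to several prescribed sets. Static bounds by increasing rearrangement are standard in insurance (Dhaene et al. [DDGKV02]). Comparisons of decision problems through stochastic orders appear in Lehmann [L88] and Müller [M97].

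The difficulty here is that the mode depends on the whole past and the value functions form a coupled system. Even with two modes, the dynamic programming step truncates their difference from both sides, and this does not preserve the convex order on which symmetrisation usually rests. Our main device is an order on the whole vector of value functions that survives every step of the recursion. We know of no earlier comparison of this kind for optimal switching.

Section 2 sets out the problems. Section 3 gives examples and recasts the one-factor solution. Section 4 proves the general comparison, and Section 5 contains the ergodic results. Three proofs are deferred to the Appendix.

## 2 Problem formulation

The environment is a right-continuous process $X$ with values in a Polish space, Markov with respect to a filtration $(\mathcal F_t)$. We write $m_t$ for the law of $X_t$ and $P_{s,t}$ for its transition operators.

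Given an integrable function $f$ on a probability space with measure $m$, let $f^\sharp$ be the non-decreasing function on $(0,1)$ that has the same law under Lebesgue measure. We use the classical identities

$$
C_f(s):=\int_{1-s}^1f^\sharp\,dy=\sup\Big\{\int fa\,dm:\ 0\le a\le1,\ \int a\,dm=s\Big\}=\inf_{\theta\in\mathbb R}\Big\{\int(f-\theta)^+dm+\theta s\Big\}. \tag{1}
$$

The map $f\mapsto C_f(s)$ is subadditive and 1-Lipschitz on $L^1$. It is additive on non-decreasing functions on $(0,1)$.

**Definition 1** A *one-factor model* is a Markov process $U$, right-continuous on $(0,\infty)$, whose marginals are uniform on $(0,1)$ and which has the following property. For $s<t$ and non-decreasing integrable $g$, both $\mathbb E[g(U_t)\mid U_s=\cdot\,]$ and $\mathbb E[g(U_s)\mid U_t=\cdot\,]$ are non-decreasing. We denote its transition operators by $Q_{s,t}$ and set

$$R_{s,t}(a,b)=\mathbb P(U_s>1-a,\ U_t>1-b).$$

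We say that $U$ *dominates* $X$ if, for all $s<t$ and all Borel sets $A,B$,

$$\mathbb P(X_s\in A,\ X_t\in B)\le R_{s,t}\big(m_s(A),m_t(B)\big). \tag{2}$$

The function $R_{s,t}$ is concave in each variable. Writing functions as integrals of their level sets and applying Jensen's inequality twice, we see that (2) implies

$$\mathbb E[f(X_s)g(X_t)]\le R_{s,t}\Big(\int f\,dm_s,\int g\,dm_t\Big),\qquad 0\le f,g\le1. \tag{3}$$

**Switching at given dates.** Fix dates $t_0<\dots<t_N$, modes $0,\dots,n$ and an initial mode $Z_{-1}=z$. At date $t_k$, the manager chooses an $\mathcal F_{t_k}$-measurable mode $Z_k$. Given payoffs $g_{k,i}\in L^1(m_{t_k})$ and real costs $c_k(i,j)$, the value is

$$V=\sup_Z\ \mathbb E\sum_{k=0}^N\big[g_{k,Z_k}(X_{t_k})-c_k(Z_{k-1},Z_k)\big]. \tag{4}$$

A cost matrix is *Monge* if

$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad\text{whenever } i<i',\ j<j'. \tag{5}$$

Every convex function of $j-i$ is Monge. With two modes, entry cost $K_1$ and exit cost $K_0$, condition (5) says that $K_0+K_1\ge0$.

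The *rearranged problem* has environment $U$, the same costs and initial mode, and payoffs defined by

$$g^*_{k,0}=g_{k,0}^\sharp,\qquad g^*_{k,i}-g^*_{k,i-1}=(g_{k,i}-g_{k,i-1})^\sharp. \tag{6}$$

Its value is denoted by $V^*$.

**Entry and exit in continuous time.** A strategy is an adapted càdlàg process $Z$ with values in $\{0,1\}$ and $Z_{0-}=z$. Given $q,K_0,K_1\ge0$, $T\le\infty$, and $h$ such that $\int_0^Te^{-qt}\,\mathbb E|h(t,X_t)|\,dt<\infty$, let

$$J_T(Z)=\int_0^Te^{-qt}Z_th(t,X_t)\,dt-\sum_{t\le T}e^{-qt}\big[K_1\mathbf 1_{\{\Delta Z_t=1\}}+K_0\mathbf 1_{\{\Delta Z_t=-1\}}\big]. \tag{7}$$

Set $V_T=\sup_Z\mathbb EJ_T(Z)$. Let $V_T^*$ be the corresponding value for the environment $U$ and the payoffs $h(t,\cdot)^\sharp$.

**The ergodic problem.** Here $q=0$, $h$ does not depend on time, $K_0=0$ and $K_1=K>0$. This normalisation loses no generality (see [BZ06, Section 3]). The criteria are

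$$J^{\rm P}(Z)=\limsup_{T\to\infty}\frac{J_T(Z)}T,\qquad J^{\rm E}(Z)=\limsup_{T\to\infty}\frac{\mathbb EJ_T(Z)}T,$$

where $J^{\rm E}$ always refers to a stationary environment. In Theorem 9, we impose the following condition.

**Assumption 1** The process $X$ solves $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ in $\mathbb R^d$. The coefficients are smooth, $\sigma\sigma^{\sf T}$ is positive definite, and $\sigma$ has at most linear growth. The solution is non-explosive and has an invariant probability measure $m$.

In this case, $m$ has a smooth positive density $\pi$. The ergodic theorem holds from every initial point, both for $X$ and for $X$ sampled at equally spaced times. We write $\mathcal L$ for the generator and set

$$\Gamma(f)=\tfrac12|\sigma^{\sf T}\nabla f|^2,\qquad {\rm Per}(A)=\frac1{\sqrt2}\int_{\partial A}|\sigma^{\sf T}\mathbf n|\,\pi\,dS,$$

where $\mathbf n$ is the unit normal to $\partial A$.

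## 3 Examples and the one-factor problem

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The next lemma is a version of Borell's inequality. Its proof, given in the Appendix, uses ideas of Bakry and Ledoux [BL96] and Mossel and Neeman [MN15].

**Lemma 1** *Let $dX_t=b(t,X_t)\,dt+dW_t$ in $\mathbb R^d$, with $X_0$ deterministic. Suppose that $b$ is continuous and uniformly Lipschitz in $x$, and that, for some $\kappa\in\mathbb R$,*

$$(b(t,x)-b(t,y))\cdot(x-y)\le-\kappa|x-y|^2.$$

*Let $dY_t=-\kappa Y_t\,dt+dB_t$ in $\mathbb R$, with $Y_0=0$, and let $v_t={\rm Var}\,Y_t$. Then $U_t=\Phi(Y_t/\sqrt{v_t})$, with $U_0$ an independent uniform variable, dominates $X$.*

**Example 1** Take $b=0$ and $\kappa=0$. Any family of correlated geometric Brownian motions with constant coefficients is a function of $(t,W_t)$. All payoffs that depend on their current values are therefore covered, and the dominating model is driven by one Brownian motion.

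**Definition 2** A *profile* is a continuous function $I:(0,1)\to(0,\infty)$ such that $I(s)=I(1-s)$ and $\int_0^{1/2}I^{-2}ds=\infty$. We denote by $U^I$ the stationary diffusion on $(0,1)$ with generator $(I^2f')'$.

This diffusion has scale density $I^{-2}$ and uniform speed measure, and it does not reach the endpoints. It is stochastically monotone, since two copies can be coalesced when they meet, and it is reversible. Hence it is a one-factor model.

Given an integrable $h$, write $H=C_h$ and define

$$\Lambda_I(h,K)=\min\Big\{\lambda\ge0\vee H(1):\ \int_0^1\frac{(H(s)-\lambda)^+}{I(s)^2}\,ds\le K\Big\}. \tag{8}$$

The minimum exists by monotone convergence. We shall see that (8) combines the four cases of [BZ06, Theorem 7]. Since we need payoffs that are not strictly increasing, we include the short verification.

**Lemma 2** *Consider the ergodic problem for a stationary process $X$ with marginal law $m$. Suppose that $0\le u\le K$, that $f\in L^1(m)$, and that $M_t=u(X_t)-u(X_0)-\int_0^tf(X_s)\,ds$ is a continuous local martingale. Then every strategy satisfies*

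$$\mathbb EJ_T(Z)\le T\int(h+f)^+dm+K.$$

*If $Z$ enters only when $u(X)=K$ and exits only when $u(X)=0$, then*

$$\mathbb EJ_T(Z)\ge\mathbb E\int_0^TZ_t(h+f)(X_t)\,dt-K.$$

**Proof.** Integration by parts gives

$$
\begin{aligned}
J_T(Z)={}&\int_0^TZ_t(h+f)(X_t)\,dt-\sum_{\rm entries}\big(K-u(X_t)\big)-\sum_{\rm exits}u(X_t)\\
&+zu(X_0)-Z_Tu(X_T)+\int_0^TZ_{t-}\,dM_t.
\end{aligned}
$$

Since $\sup_{t\le T}|M_t|$ is integrable, the Burkholder–Davis–Gundy inequalities show that the last integral has mean zero. Both claims follow. □

The *threshold strategy* $(\alpha,\beta)$ enters when a given scalar indicator is at or above $\beta$, exits when it is at or below $\alpha$, and otherwise keeps its mode.

**Lemma 3** *For the environment $U^I$ and the payoff $h^\sharp$,*

$$V_T^*\le T\Lambda_I(h,K)+K,\qquad \sup_ZJ^{\rm E}(Z)=\Lambda_I(h,K).$$

*If $\Lambda_I(h,K)=0\vee H(1)$, a constant mode is optimal. Otherwise, the integral in (8) equals $K$ at the minimiser, and a threshold strategy is optimal.*

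**Proof.** Put $\lambda=\Lambda_I(h,K)$ and $G(y)=H(1-y)=\int_y^1h^\sharp$. Let

$$D=\{G>\lambda\},\qquad u(y)=\int_0^y\frac{(G-\lambda)^+}{I^2}\,ds.$$

Then $0\le u\le K$ and $(I^2u')'=-h^\sharp\mathbf 1_D$. By the Itô–Tanaka formula in natural scale, Lemma 2 applies with $f=-h^\sharp\mathbf 1_D$.

If $D$ is empty, then $\int(h^\sharp+f)^+=\max G\le\lambda$. Otherwise, the concavity of $G$ gives $D=(\alpha,\beta)$ with $G(\alpha)=G(\beta)=\lambda$. Moreover, $h^\sharp\le0$ below $\alpha$ and $h^\sharp\ge0$ above $\beta$, so $\int(h^\sharp+f)^+=G(\beta)=\lambda$. This proves the upper bounds.

The two constant modes earn $0$ and $H(1)$. If $\lambda>0\vee H(1)$, then the integral in (8) is continuous near $\lambda$, so it equals $K$ by minimality. In this case, $0<\alpha<\beta<1$, $u(\alpha)=0$ and $u(\beta)=K$. By Lemma 2, the threshold strategy $(\alpha,\beta)$ earns $\lambda$. □

It follows that $\Lambda_I$ is convex, and hence continuous, in $K>0$. By (1) and (8), it is 1-Lipschitz in $h\in L^1$.

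**Example 2** Let $I_\gamma=\varphi\circ\Phi^{-1}$ and $\Lambda_\gamma=\Lambda_{I_\gamma}$. If $I=\sqrt\kappa\,I_\gamma$, then $\Phi^{-1}(U^I)$ is the Ornstein–Uhlenbeck process with unit variance and mean-reversion rate $\kappa$, and

$$\Lambda_I(h,K)=\Lambda_\gamma(h,\kappa K).$$

Write $\tilde h=h^\sharp\circ\Phi$. In the threshold case, this number equals $\int_\beta^\infty\tilde h\varphi\,dy$, where the thresholds, now in Gaussian coordinates, solve

$$\int_\alpha^\beta\tilde h\varphi\,dy=0,\qquad-\int_\alpha^\beta\frac1{\varphi(y)}\int_\alpha^y\tilde h\varphi\,ds\,dy=\kappa K. \tag{9}$$

These are equations (51) of [BZ06].

## 4 The dynamic programming recursion

For a vector of functions $w=(w_0,\dots,w_n)$, define

$$(\mathcal M_cw)_i=\max_j\{w_j-c(i,j)\}.$$

Backward induction solves (4):

$$w_{N+1}=0,\qquad w_k=\mathcal M_{c_k}\big(g_k+P_{t_k,t_{k+1}}w_{k+1}\big),\qquad V=\int w_{0,z}\,dm_{t_0}. \tag{10}$$

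Here each $w_k$ is a vector, and the transition term is zero for $k=N$.

Let $w$ have components in $L^1(m)$ and let $w^*$ have components in $L^1(0,1)$. We write $w\preceq w^*$ if each difference $d_i=w_i^*-w_{i-1}^*$ is non-decreasing and

$$\int\max_i(w_i+a_i)\,dm\le\int_0^1\max_i(w_i^*+a_i)\,dy\qquad\text{for all }a\in\mathbb R^{n+1}. \tag{11}$$

The two sides are the surplus functions of discrete choice theory. This form of the order is suited to the operator $\mathcal M_c$. The following dual form is suited to sums and transitions.

**Lemma 4** *If the $d_i$ are non-decreasing, then (11) holds if and only if every measurable function $\zeta$ with values in $\{0,\dots,n\}$ satisfies*

$$\int w_\zeta\,dm\le\int_0^1w_0^*\,dy+\sum_{i=1}^nC_{d_i}\big(m(\zeta\ge i)\big). \tag{12}$$

**Proof.** The right-hand side of (12) equals $\int_0^1w^*_{\zeta^\sharp}\,dy$. Suppose that (12) holds, and let $\zeta$ maximise $w_i+a_i$ pointwise. Adding $\int a_\zeta\,dm=\int_0^1a_{\zeta^\sharp}\,dy$ to both sides gives (11).

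Conversely, take $\theta\in\mathbb R^n$ and set $a_0=0$ and $a_i=-(\theta_1+\dots+\theta_i)$. Then

$$\max_i(w_i^*+a_i)\le w_0^*+\sum_{i=1}^n(d_i-\theta_i)^+.$$

Hence (11) implies

$$\int w_\zeta\,dm\le\int_0^1w_0^*\,dy+\sum_{i=1}^n\Big[\int_0^1(d_i-\theta_i)^+dy+\theta_i\,m(\zeta\ge i)\Big].$$

Taking the infimum over each $\theta_i$ and using (1), we obtain (12). □

**Lemma 5** *Suppose that $w\preceq w^*$.*

(i) *If $v\preceq v^*$, then $v+w\preceq v^*+w^*$.*

(ii) *If $c$ is Monge, then $\mathcal M_cw\preceq\mathcal M_cw^*$.*

(iii) *If the relation holds under $m_t$, $s<t$, and $U$ dominates $X$, then $P_{s,t}w\preceq Q_{s,t}w^*$ under $m_s$.*

**Proof.** (i) Both sides of (12) are additive.

(ii) Given $a$, put $a_j'=\max_i\{a_i-c(i,j)\}$. Then

$$\max_i\big((\mathcal M_cw)_i+a_i\big)=\max_j(w_j+a_j'),$$

and the same identity holds for $w^*$. Thus (11) is preserved.

The monotonicity of the differences follows from Topkis' argument [T78]. Let $i<i'$ and $y<y'$. Let $j$ and $j'$ be maximisers in $(\mathcal M_cw^*)_{i'}(y)$ and $(\mathcal M_cw^*)_i(y')$, respectively. The monotonicity of the $d_l$ and (5) give

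$$
\begin{aligned}
w^*_{j\vee j'}(y')+w^*_{j\wedge j'}(y)&\ge w_j^*(y)+w^*_{j'}(y'),\\
c(i',j\vee j')+c(i,j\wedge j')&\le c(i',j)+c(i,j').
\end{aligned}
$$

Subtracting, we obtain

$$(\mathcal M_cw^*)_{i'}(y')+(\mathcal M_cw^*)_i(y)\ge(\mathcal M_cw^*)_{i'}(y)+(\mathcal M_cw^*)_i(y'),$$

as required.

(iii) Write $P=P_{s,t}$ and $Q=Q_{s,t}$. The differences $Qd_i$ are non-decreasing, so it suffices to check (12). Fix $\zeta$ and set

$$p_i=m_s(\zeta\ge i),\qquad F_i(x)=\mathbb P\big(\zeta(X_s)\ge i\mid X_t=x\big),$$

choosing versions with $1\ge F_1\ge\dots\ge F_n\ge0$. For $\theta\in(0,1)$, the sets $\{F_i>\theta\}$ are nested. They therefore define a mode $\zeta_\theta$ through $\{\zeta_\theta\ge i\}=\{F_i>\theta\}$. Applying (12) to each $\zeta_\theta$, we get

$$
\begin{aligned}
\int(Pw)_\zeta\,dm_s&=\int\Big[w_0+\sum_iF_i\,(w_i-w_{i-1})\Big]dm_t=\int_0^1\!\!\int w_{\zeta_\theta}\,dm_t\,d\theta\\
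&\le\int_0^1w_0^*\,dy+\sum_i\int_0^1C_{d_i}\big(m_t(F_i>\theta)\big)\,d\theta\\
&=\int_0^1w_0^*\,dy+\sum_i\int_0^1F_i^\sharp\,d_i\,dy.
\end{aligned} \tag{13}
$$

Let $G_i(y)=\mathbb P(U_s>1-p_i\mid U_t=y)$. By (1) and (3),

$$\int_{1-b}^1F_i^\sharp\,dy\le R_{s,t}(p_i,b)=\int_{1-b}^1G_i\,dy,\qquad 0\le b\le1,$$

with equality at $b=1$. A non-decreasing integrable function is an $L^1$ limit of functions that are a constant plus a positive combination of indicators of upper intervals. Since $F_i$ and $G_i$ are bounded, it follows that

$$\int_0^1F_i^\sharp\,d_i\,dy\le\int_0^1G_i\,d_i\,dy=\mathbb E\big[\mathbf 1_{\{U_s>1-p_i\}}d_i(U_t)\big]=C_{Qd_i}(p_i).$$

Substituting this into (13) and using $\int Qw_0^*\,dy=\int w_0^*\,dy$ completes the proof. □

**Theorem 6** *Let $U$ be a one-factor model.*

(i) *The inequality $V\le V^*$ holds for every problem (4) with Monge costs if and only if $U$ dominates $X$.*

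(ii) *For every matrix $c$ that is not Monge, there is a two-date problem with $c_0=0$ and $c_1=c$ in which $U$ dominates $X$ but $V>V^*$. One may take $X$ to be a stationary scalar Ornstein–Uhlenbeck process and $U=\Phi(X)$.*

**Proof.** Suppose that $U$ dominates $X$. By (1),

$$\int g_{k,\zeta}\,dm_{t_k}\le\int g_{k,0}\,dm_{t_k}+\sum_iC_{g_{k,i}-g_{k,i-1}}\big(m_{t_k}(\zeta\ge i)\big).$$

Hence $g_k\preceq g_k^*$ by Lemma 4. Lemma 5 and backward induction in (10) now give $w_k\preceq w_k^*$ for every $k$. Taking $\zeta\equiv z$ in (12) yields $V\le V^*$. Note that this argument uses (6) only through the relation $g_k\preceq g_k^*$.

For the remaining claims, take two dates, $c_0=0$, $c_1=c$, and

$$g_{k,i}(x)=-L\,|i-\tau_k(x)|,$$

where $\tau_0,\tau_1$ are mode-valued functions. For large $L$, the choice $Z_k=\tau_k(X_{t_k})$ is optimal. The rearranged increments are those associated with $\tau_k^\sharp$, and $g^*_{k,0}$ affects the value only through its mean. Therefore

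$$V=-\mathbb E\,c\big(\tau_0(X_{t_0}),\tau_1(X_{t_1})\big),\qquad V^*=-\mathbb E\,c\big(\tau_0^\sharp(U_{t_0}),\tau_1^\sharp(U_{t_1})\big).$$

With $\tau_0=\mathbf 1_A$, $\tau_1=\mathbf 1_B$ and $c(i,j)=|i-j|$, the inequality $V\le V^*$ is exactly (2). This proves (i).

For (ii), let $X$ have standard normal marginals, so that $\Phi(X)$ dominates $X$ by Borell's inequality [B85]. Suppose that (5) fails at $i<i'$, $j<j'$. Let $(\tau_0,\tau_1)$ equal $(i',j)$ on $(0,\infty)$ and $(i,j')$ elsewhere. Since $p=\mathbb P(X_{t_0}>0,X_{t_1}>0)>\frac14$,

$$V-V^*=\big(2p-\tfrac12\big)\big[c(i,j)+c(i',j')-c(i,j')-c(i',j)\big]>0.\qquad\square$$

**Corollary 7** *If $U$ dominates $X$, then $V_T\le V_T^*$ in the continuous-time problem (7).*

**Proof.** Suppose first that $T<\infty$. Let $\delta=T/(N+1)$ and $t_k=k\delta$. Given $Z$, let $Z^\delta$ adopt the mode $Z_{t_k}$ at each of $t_0,\dots,t_N$ and make no other switches. Each switch of $Z^\delta$ corresponds to a distinct switch of $Z$ in the same direction, made no later. Thus $Z^\delta$ pays no more in costs than $Z$. Its expected running payoff converges to that of $Z$ as $\delta\to0$, by dominated convergence.

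Strategies on this grid form a problem (4) with $g_{k,0}=0$ and

$$g_{k,1}=\int_{t_k}^{t_k+\delta}e^{-qt}P_{t_k,t}h(t,\cdot)\,dt.$$

Define $g_k^*$ in the same way from $Q$ and $h(t,\cdot)^\sharp$. Lemma 5(iii) and integration of (12) with respect to $t$ give $g_k\preceq g_k^*$. The proof of Theorem 6 then shows that $\mathbb EJ_T(Z^\delta)\le V_T^*$.

Finally, the values for the horizons $T$ and $\infty$ differ by at most $\int_T^\infty e^{-qt}\,\mathbb E|h(t,X_t)|\,dt$ in either environment. This settles the case $T=\infty$. □

## 5 The bounds for the ergodic control problem

The following symmetrisation lemma is proved in the Appendix.

**Lemma 8** *Let Assumption 1 hold and let $I$ be a profile. Suppose that*

$${\rm Per}(A)\ge I(m(A))\quad\text{for all non-empty bounded open sets $A$ with smooth boundary.} \tag{14}$$

*Then $U^I$ dominates the stationary version of $X$.*

We can now state the main result.

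**Theorem 9** *Let Assumption 1 hold and let $I$ be a profile. The following statements are equivalent.*

(a) *The isoperimetric inequality (14) holds.*

(b) *The model $U^I$ dominates the stationary version of $X$.*

(c) *For these two processes, $V\le V^*$ in every problem (4) with Monge costs.*

(d) *For every locally bounded $h\in L^1(m)$, every $K>0$ and every strategy,*

$$J^{\rm E}(Z)\le\Lambda_I(h,K).$$

(e) *For all such $h$ and $K$, every initial law and every strategy,*

$$J^{\rm P}(Z)\le\Lambda_I(h,K)\quad\text{a.s.}$$

**Proof.** Lemma 8 gives (a)⇒(b), and Theorem 6 gives (b)⇔(c). Corollary 7 and Lemma 3 give (b)⇒(d). By Fatou's lemma, (e) implies (d) for bounded $h$. It remains to prove that (b) implies (e), and that (d) for bounded $h$ implies (a).

*Proof that (b) implies (e).* Suppose first that $|h|\le B$. Choose $\delta>0$ such that $K'=K-2B\delta>0$, and put $Z^\delta_t=Z_{\delta\lfloor t/\delta\rfloor}$. If $Z$ enters $N_T$ times in $[0,T]$, then $Z^\delta$ enters at most $N_T$ times, and

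$$\int_0^T|Z_t-Z_t^\delta|\,dt\le\delta(2N_T+1).$$

Making the entry cost explicit in the notation, we obtain

$$J_T(Z;K)\le J_T(Z^\delta;K')+B\delta. \tag{15}$$

Let $S$ be a multiple of $\delta$. Let $\xi_j$ be the net payoff of $Z^\delta$, at entry cost $K'$, over $[jS,(j+1)S)$. These variables are uniformly bounded. Let $v$ be the function given by (10) for one such block started in the active mode. Since exits are free, this is the better initial mode, and so

$$\mathbb E[\xi_j\mid\mathcal F_{jS}]\le v(X_{jS}).$$

Corollary 7 and Lemma 3 give $\int v\,dm\le S\Lambda_I(h,K')+K$. The strong law for bounded martingale differences, the ergodic theorem for $(X_{jS})$ and (15) now yield

$$J^{\rm P}(Z)\le\Lambda_I(h,K')+K/S\quad\text{a.s.}$$

Let $S\to\infty$ and then $\delta\to0$ along sequences.

For general $h$, let $h^B$ be its truncation at $\pm B$. By the ergodic theorem, replacing $h$ by $h^B$ changes $J^{\rm P}$ by at most $\|h-h^B\|_{L^1(m)}$. The same bound holds for $\Lambda_I$, and (e) follows.

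*Proof that (d) for bounded $h$ implies (a).* Let $A$ be as in (14), and put $a=m(A)\in(0,1)$. Choose a smooth function $\xi$, constant outside a compact set, such that

$$\{\xi>0\}=A,\qquad\{\xi=0\}=\partial A,\qquad\Gamma(\xi)=1\text{ on }\partial A.$$

Such a function is obtained by multiplying a defining function of $A$ by a suitable positive smooth function.

Take $h=2\mathbf 1_A-1$ and $K=\varepsilon^2$. Let $u$ be the $C^1$ function that vanishes on $(-\infty,-\varepsilon]$, equals $\varepsilon^2$ on $[\varepsilon,\infty)$, and satisfies $u''(y)=-{\rm sgn}\,y$ in between. Almost everywhere on $\{|\xi|<\varepsilon\}$,

$$h+\mathcal L(u\circ\xi)=h+u''(\xi)\Gamma(\xi)+u'(\xi)\mathcal L\xi=O(\varepsilon).$$

Apply Lemma 2 to $u\circ\xi$ and to the threshold strategy $(-\varepsilon,\varepsilon)$ for the indicator $\xi(X)$. This gives

$$J^{\rm E}(Z)\ge m(\xi\ge\varepsilon)-O(\varepsilon)\,m(|\xi|<\varepsilon)=a-\varepsilon\,{\rm Per}(A)+o(\varepsilon).$$

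The last equality uses the coarea formula and the identity $1/|\nabla\xi|=|\sigma^{\sf T}\mathbf n|/\sqrt2$ on $\partial A$.

On the other hand, $H(s)=a-|s-a|$. As $\lambda\uparrow a$, the integral in (8) is $(1+o(1))(a-\lambda)^2/I(a)^2$. Hence

$$\Lambda_I(h,\varepsilon^2)=a-\varepsilon I(a)+o(\varepsilon).$$

Comparing the two expansions proves (14). □

**Example 3** Under Assumption 1, suppose that $-\nabla^2\log\pi\ge a_1{\rm Id}$ and $\sigma\sigma^{\sf T}\ge2a_2{\rm Id}$, where $a_1,a_2>0$. The Bakry–Ledoux inequality [BL96] states that $\int_{\partial A}\pi\,dS\ge\sqrt{a_1}\,I_\gamma(m(A))$. Thus (14) holds with $I=\sqrt{a_1a_2}\,I_\gamma$, and no strategy earns more than $\Lambda_\gamma(h,a_1a_2K)$. This bound does not involve the dimension, and it depends on $h$ only through its law.

We next consider the standard factor model

$$dX_t^i=-\kappa_iX_t^i\,dt+\sqrt{2\kappa_i}\,dW_t^i,\qquad i=1,\dots,d, \tag{16}$$

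with independent Brownian motions and $\underline\kappa=\min_i\kappa_i>0$. Here $m$ is the standard Gaussian measure, and Example 3 gives the bound $\Lambda_\gamma(h,\underline\kappa K)$. If this number equals $0\vee\int h\,dm$, then a constant mode attains it. The other cases of equality are as follows.

**Theorem 10** *Consider (16) with a locally bounded $h\in L^2(m)$, and suppose that*

$$\lambda:=\Lambda_\gamma(h,\underline\kappa K)>0\vee\int h\,dm.$$

*Then $\sup_ZJ^{\rm E}(Z)=\lambda$ if and only if there is a unit vector $e$, supported on the coordinates with $\kappa_i=\underline\kappa$, such that*

$$\int_{\{e\cdot x>\Phi^{-1}(1-s)\}}h\,dm=H(s)\qquad\text{whenever }H(s)>\lambda. \tag{17}$$

Condition (17) says that, up to ties and null sets, the upper level sets of $h$ across the band are parallel half-spaces. The proof is in the Appendix.

We turn to the lower bound. In the next theorem, the indicator need not be Markov, and the strategy observes nothing else.

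**Theorem 11** *Let $Y$ be a continuous, centred, stationary Gaussian process with unit variance and autocorrelation $r$. Suppose that $r(t)\to0$ as $t\to\infty$, and that $e^{\kappa t}r(t)$ is non-decreasing on $[0,\infty)$ for some $\kappa>0$. Let the profit rate be $h(Y_t)$, where $h$ is non-decreasing and $\mathbb E|h(Y_0)|<\infty$. Apply to $Y$ the optimal rule of the Ornstein–Uhlenbeck model with rate $\kappa$, namely the thresholds (9) or the optimal constant mode. The resulting strategy satisfies*

$$J^{\rm P}(Z)=J^{\rm E}(Z)\ge\Lambda_\gamma(h,\kappa K)\quad\text{a.s.}$$

**Proof.** Since $r\to0$, the process $Y$ is ergodic. This settles the case of a constant mode.

In the threshold case, extend $Y$ to negative times. Let $Z_t=1$ if the last visit to $[\beta,\infty)$ up to time $t$ is later than the last visit to $(-\infty,\alpha]$, and let $Z_t=0$ otherwise. This process is stationary, and it agrees with the stated strategy after a finite time.

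We have $r(t)\ge e^{-\kappa t}$, so $\mathbb E(Y_t-Y_s)^2\le2\kappa|t-s|$. Hence the Hölder seminorm of $Y$ of order $1/3$ on $[0,1]$ has all moments. The number of switches in $(0,1]$ is therefore integrable. Let $\nu$ be the mean number of entries in this interval. By the ergodic theorem, both criteria equal $\mathbb E[Z_0h(Y_0)]-K\nu$.

Let $Q_\delta$ be the semigroup of the Ornstein–Uhlenbeck model. Let $u$ be the function in the proof of Lemma 3, expressed in Gaussian coordinates. It is non-decreasing, it equals $0$ below $\alpha$ and $K$ above $\beta$, and

$$\delta^{-1}(Q_\delta u-u)\to-h\mathbf 1_{(\alpha,\beta)}\quad\text{in }L^1(\varphi\,dy)\text{ as }\delta\to0. \tag{18}$$

We claim that

$$\mathbb E[Z_0u(Y_\delta)]\ge\mathbb E[Z_0\,Q_\delta u(Y_0)]. \tag{19}$$

Put $\eta=e^{-\kappa\delta}Y_0+\sqrt{1-e^{-2\kappa\delta}}\,G$, where $G$ is an independent standard normal variable. The right-hand side of (19) is $\mathbb E[Z_0u(\eta)]$, and

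$${\rm Cov}(Y_{-t},Y_\delta)=r(t+\delta)\ge e^{-\kappa\delta}r(t)={\rm Cov}(Y_{-t},\eta),\qquad t\ge0.$$

We use the interpolation behind Slepian's inequality (see [JPP83]). Let $f$ be a bounded smooth function of finitely many past values $Y_{-t_l}$, with bounded derivatives and non-decreasing in each argument. Interpolate linearly between the covariance matrices obtained by adjoining $\eta$ and $Y_\delta$ to these values. The derivative of $\mathbb E[fu]$ along the interpolation is

$$\sum_l\big[r(t_l+\delta)-e^{-\kappa\delta}r(t_l)\big]\,\mathbb E[\partial_lf\,u']\ge0.$$

Thus $\mathbb E[f\,u(Y_\delta)]\ge\mathbb E[f\,u(\eta)]$.

Now run the threshold rule $(\alpha+j^{-1/4},\beta-j^{-1/4})$ on the grid of mesh $1/j$ in $[-j,0]$, starting in mode $0$. Its final mode is a non-decreasing function of the sampled values, and is continuous outside a null set. By mollification, the last inequality applies to it. By the Hölder continuity of $Y$, this mode converges to $Z_0$ almost surely as $j\to\infty$. This proves (19).

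By stationarity, $\mathbb E[Z_0u(Y_0)]=\mathbb E[Z_\delta u(Y_\delta)]$. Taking $\delta=1/j$ in (19), we therefore obtain

$$\mathbb E\sum_{k=1}^j(Z_{k\delta}-Z_{(k-1)\delta})\,u(Y_{k\delta})\le-\delta^{-1}\,\mathbb E\big[Z_0(Q_\delta u-u)(Y_0)\big].$$

By dominated convergence, the left-hand side tends to $\mathbb E\int_{(0,1]}u(Y)\,dZ=K\nu$. In view of (18),

$$K\nu\le\mathbb E\big[Z_0h(Y_0)\mathbf 1_{\{\alpha<Y_0<\beta\}}\big].$$

Consequently,

$$\mathbb E[Z_0h(Y_0)]-K\nu\ge\int_\beta^\infty h\varphi\,dy=\Lambda_\gamma(h,\kappa K).\qquad\square$$

**Corollary 12** *In the model (16), let the profit rate be $h(Y_t)$, where $Y=\sum_ia_iX^i$, $\sum_ia_i^2=1$, and $h$ is non-decreasing with $\mathbb E|h(Y_0)|<\infty$. Put $\bar\kappa=\sum_ia_i^2\kappa_i$, and let $\hat Z$ be the strategy of Theorem 11 for the rate $\bar\kappa$. Then*

$$\Lambda_\gamma(h,\bar\kappa K)\le J^{\rm E}(\hat Z)\le\sup_ZJ^{\rm E}(Z)\le\Lambda_\gamma(h,\underline\kappa K),$$

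*where the supremum is over strategies that observe all the factors. Moreover, if $\lambda_0=\mathbb E\,h(Y_0)^+$ is the value without switching costs, then*

$$\lambda_0-J^{\rm E}(\hat Z)\le\frac{\bar\kappa}{\underline\kappa}\Big(\lambda_0-\sup_ZJ^{\rm E}(Z)\Big).$$

**Proof.** The autocorrelation $r(t)=\sum_ia_i^2e^{-\kappa_it}$ is log-convex, so $r'/r\ge r'(0)=-\bar\kappa$. Theorem 11 and Example 3 give the first claim.

The function $k\mapsto\lambda_0-\Lambda_\gamma(h,k)$ is non-negative and concave on $(0,\infty)$. Its ratio to $k$ is therefore non-increasing, which gives the second claim. □

## 6 Appendix: Remaining proofs

**Proof of Lemma 1.** The case $s=0$ is trivial. Fix $0<s<t$ and a set $B$ such that neither $B$ nor its complement is Lebesgue-null, the other cases being trivial as well. Put

$$\tau=t-s,\qquad\ell=\Big(\int_0^\tau e^{2\kappa r}dr\Big)^{-1/2}=\frac{e^{-\kappa\tau}}{\sqrt{v_\tau}},\qquad g=\Phi^{-1}\circ P_{s,t}\mathbf 1_B.$$

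We first show that $g$ is $\ell$-Lipschitz. Start two solutions at time $s$ from $x$ and $y$, with the same noise, and let $D=|x-y|$. Until they meet, give the second one an extra drift directed towards the first, of size $D\ell^2e^{\kappa r}$ at time $s+r$. Their distance $\Delta_r$ satisfies

$$(e^{\kappa r}\Delta_r)'\le-D\ell^2e^{2\kappa r},$$

so they meet by time $t$.

The extra drift has $L^2$ norm at most $D\ell$. By Girsanov's theorem, $P_{s,t}\mathbf 1_B(y)=\mathbb E[\mathcal E\,\mathbf 1_B(X_t^x)]$, where $\mathcal E$ is the stochastic exponential of a martingale whose bracket is at most $D^2\ell^2$. Continue that martingale with an independent Brownian motion until its bracket equals $D^2\ell^2$. We may then replace $\mathcal E$ by $\exp(D\ell G-D^2\ell^2/2)$, with $G$ standard normal. The Neyman–Pearson lemma gives $P_{s,t}\mathbf 1_B(y)\le\Phi(g(x)+D\ell)$, as claimed.

Next, shifting $W$ by a Cameron–Martin path of norm $r$ moves $X_s$ by at most $r\sqrt{v_s}$. Put $L=\ell\sqrt{v_s}$. The isoperimetric inequality on Wiener space [B75] gives

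$$\mathbb P\big(g(X_s)\le c+Lr\big)\ge\Phi\big(\Phi^{-1}(\mathbb P(g(X_s)\le c))+r\big),\qquad r>0.$$

Thus $g^\sharp\circ\Phi$ is $L$-Lipschitz, where the rearrangement is taken under $m_s$.

In the one-factor model,

$$\mathbb P\big(U_t>1-m_t(B)\mid U_s=\Phi(y)\big)=\Phi(Ly+y_0)$$

for some constant $y_0$. The difference $\Phi(g^\sharp(\Phi(y)))-\Phi(Ly+y_0)$ has Gaussian mean zero, and it can change sign only from positive to negative. Its Gaussian integral over every upper half-line is therefore non-positive. This says that $C_{P_{s,t}\mathbf 1_B}(a)\le R_{s,t}(a,m_t(B))$ for all $a$, which implies (2). □

**Proof of Lemma 8.** Set $I(0)=I(1)=0$, so that $I$ is lower semicontinuous on $[0,1]$.

*Step 1: a functional form of (14).* Let $w\ge0$ be smooth and bounded. Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one near the origin. By Sard's theorem, the coarea formula and (14),

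$$\int\sqrt{\Gamma(\chi_Rw)}\,dm\ge\int_0^\infty I\big(m(\chi_Rw>t)\big)\,dt.$$

The linear growth of $\sigma$ implies that $\int\sqrt{\Gamma(\chi_R)}\,dm\to0$. By Fatou's lemma, the inequality holds with $w$ in place of $\chi_Rw$.

Now let $v$ be smooth with values in $[0,1]$, and put $\mu(t)=m(v>t)$. Taking $w=\int_0^v\psi$, with $\psi$ smooth and positive, we obtain

$$\int\psi(v)\sqrt{\Gamma(v)}\,dm\ge\int_0^1\psi(t)I(\mu(t))\,dt. \tag{20}$$

*Step 2: one resolvent.* Let $f$ be smooth with values in $[0,1]$, and let $v=\int_0^\infty e^{-t}P_{0,\varepsilon t}f\,dt$. By elliptic regularity, $v$ is smooth and $v-\varepsilon\mathcal Lv=f$. By Jensen's inequality and (1), $C_v\le C_f$.

The martingale part of $v(X)$ is bounded on bounded time intervals, so $\Gamma(v)\in L^1(m)$. Itô's formula and stationarity give

$$\int\big[\phi'(v)\mathcal Lv+\phi''(v)\Gamma(v)\big]\,dm=0\qquad\text{for all }\phi\in C^2.$$

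Choosing $\phi''=\psi$ and $\phi'(0)=0$, we obtain

$$\int\psi(v)\Gamma(v)\,dm=\int_0^1\psi(t)k(t)\,dt, \tag{21}$$

where

$$k(t)=\frac1\varepsilon\int_{\{v>t\}}(f-v)\,dm\le\frac{(C_f-C_v)(\mu(t))}\varepsilon.$$

Both (20) and (21) compare finite measures in $t$, so they extend to $\psi=\mathbf 1_{(t,t+\eta]}$. Applying the Cauchy–Schwarz inequality and letting $\eta\downarrow0$, we get

$$I(\mu(t))^2\le-\mu'(t)\,k(t)\qquad\text{for a.e. }t. \tag{22}$$

Let $g=(C_f-C_v)/(\varepsilon I^2)$, which is continuous and non-negative on $(0,1)$. Fix $0<s<s'<1$. For $t$ strictly between $v^\sharp(1-s')$ and $v^\sharp(1-s)$, we have $\mu(t)\in[s,s']$, and (22) gives $1\le-\mu'(t)g(\mu(t))$ almost everywhere. Since $\mu$ is monotone, integration yields

$$0\le v^\sharp(1-s)-v^\sharp(1-s')\le\int_s^{s'}g.$$

Hence $C_v'$ is locally Lipschitz, and

$$C_v-\varepsilon I^2C_v''\le C_f\quad\text{a.e.} \tag{23}$$

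*Step 3: comparison.* Let $f^*$ be bounded and non-decreasing on $(0,1)$, with $C_f\le C_{f^*}$. Let $v^*$ be its image under the corresponding resolvent of $U^I$. Then $v^*$ is bounded and non-decreasing, and $v^*-\varepsilon(I^2v^{*\prime})'=f^*$.

The function $I^2v^{*\prime}$ has limits at both endpoints. These limits vanish, because $v^*$ is bounded and $\int I^{-2}$ diverges there. Integrating the equation gives

$$C_{v^*}-\varepsilon I^2C_{v^*}''=C_{f^*}.$$

By (23), the function $E=C_v-C_{v^*}$ satisfies $\varepsilon I^2E''\ge E$. Also, $E(0)=0$ and $E(1)\le0$. On any component of $\{E>0\}$, it would be convex with zero boundary values, which is impossible. Hence $C_v\le C_{v^*}$.

Start from $f^*=f^\sharp$, and iterate this comparison $j$ times with $\varepsilon=t/j$. The iterated resolvents converge in $L^1$ to the semigroups, so

$$C_{P_{0,t}f}\le C_{Q_{0,t}f^\sharp}.$$

By $L^1$ approximation, this holds for $f=\mathbf 1_B$. Evaluating it at $m(A)$ proves (2). □

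**Proof of Theorem 10.** Suppose that (17) holds. The process $Y=e\cdot X$ is an Ornstein–Uhlenbeck process with rate $\underline\kappa$, and it is independent of the process $X-Ye$. A strategy based on $Y$ therefore has the same expected payoff as it would with the profit rate $\bar h(Y_t)=\mathbb E[h(X_t)\mid Y_t]$. Let $\alpha,\beta$ be the thresholds (9) for the rate $\underline\kappa$. By (17), $\bar h=h^\sharp\circ\Phi$ almost everywhere on $(\alpha,\beta)$, and the two functions have the same Gaussian integral over $(\beta,\infty)$. Hence this threshold strategy earns $\lambda$.

Conversely, suppose that $\sup_ZJ^{\rm E}(Z)=\lambda$. Let $u$ minimise

$$\int\big[\tfrac12\Gamma(u)-hu\big]\,dm\qquad\text{over }\{u\in W^{1,2}(m):0\le u\le K\}.$$

A minimiser exists by weak compactness. Interior regularity for obstacle problems (see [F82, Chapter 1]) gives $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$ and, almost everywhere,

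$$\mathcal Lu=-h\mathbf 1_{\{0<u<K\}},\qquad h\le0\text{ on }\{u=0\},\qquad h\ge0\text{ on }\{u=K\}.$$

By the Itô–Krylov formula and Lemma 2,

$$\lambda\le\lambda':=\int_{\{u=K\}}h\,dm.$$

Smooth compactly supported functions are dense in $W^{1,2}(m)$, so the equation for $u$ may be tested against any element of that space. Testing against $1$ gives $\int_{\{0<u<K\}}h\,dm=0$. Since $\lambda'>0\vee\int h\,dm$, both $\{u=K\}$ and $\{u=0\}$ have positive measure. Thus $\mu(t)=m(u>t)$ lies in $(0,1)$ for $0<t<K$.

Testing against $\int_0^u\psi$ gives the analogue of (21) on $(0,K)$, with

$$k(t)=\int_{\{u>t\}}h\,dm-\lambda'\le H(\mu(t))-\lambda.$$

Let $p(t)$ be the Gaussian perimeter of $\{u>t\}$. We have $p(t)\ge I_\gamma(\mu(t))$, and equality holds only for half-spaces, up to null sets (Carlen and Kerce [CK01]). Since $\Gamma(u)\ge\underline\kappa|\nabla u|^2$, the coarea formula and the argument for (22) give, for almost every $t\in(0,K)$,

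$$1\le\frac{-\mu'(t)\,k(t)}{\underline\kappa\,p(t)^2}\le-\mu'(t)\,g(\mu(t)),\qquad\text{where }g=\frac{(H-\lambda)^+}{\underline\kappa\,I_\gamma^2}. \tag{24}$$

The integral of the last expression over $(0,K)$ is at most $\int_0^1g$, which equals $K$ by Lemma 3. Equality therefore holds throughout (24), almost everywhere.

It follows that, for almost every $t$, the set $\{u>t\}$ is a half-space over which $h$ has integral $H(\mu(t))$. These half-spaces are nested, so they have a common unit normal $e$. The corresponding values $\mu(t)$ are dense in $\{H>\lambda\}$, since otherwise integration of (24) would give $K<K$. By continuity, (17) holds.

Finally, $u$ is a function of $e\cdot x$, so $\Gamma(u)=\big(\sum_i\kappa_ie_i^2\big)|\nabla u|^2$. The first inequality in (24) thus remains valid with $\sum_i\kappa_ie_i^2$ in place of $\underline\kappa$. As it is already an equality, $\sum_i\kappa_ie_i^2=\underline\kappa$, and $e$ has the stated support. □
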